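# The duality gap of constrained learning with shallow networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much a constrained learning problem loses when it is posed over a neural network of finite width. Chamon, Paternain, Calvo-Fullana, and Ribeiro control this loss by the approximation error of the parameterization, which is $k^{-1/2}$ for two-layer networks with $k$ neurons and bounded weights. We determine how far this rate can be improved, as a function of $k$ and the number $m$ of constraints. For convex Lipschitz losses it cannot be improved, even for $m=1$. For smooth convex losses, the worst-case duality gap of ReLU networks has order exactly $\min\{k^{-1/2},\sqrt{\log(2+m/k)}/k\}$. If each constraint has its own distribution, as in group fairness, there is a transition at one neuron per constraint. Up to logarithms, the gap is then $1/(k-m)$ below the transition, $k^{-2/3}$ in a window of size $k^{2/3}$ around it, and $\sqrt{m-k}/k$ above it, until it saturates at $k^{-1/2}$. Our lower bounds apply to every feasible network, however it is trained.

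## 1. Introduction

Requirements such as fairness and robustness are often imposed on a predictor as constraints on its expected losses. With convex losses, the resulting problem is convex over functions but not over the weights of a network. It is usually attacked through its Lagrangian dual, which requires only unconstrained training.

This approach is supported by [1]. If the parameterization approximates a convex function class within $\epsilon$, then the parameterized dual value is within $O(\epsilon)$ of the functional optimum. Later work allows a different distribution in each constraint and gives the same bound on the gap between the parameterized primal and dual [2, 3]. For smooth losses, a strongly convex objective, and linearly independent constraint gradients, Lagrangian minimizers violate the constraints by $O(\sqrt{m\epsilon})$ [4]. All of these results see the model only through $\epsilon$. For two-layer networks of width $k$ in high dimension, $\epsilon$ has order $k^{-1/2}$ [5, 6].

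Better bounds are known in other settings. The gap vanishes over dense, infinite dimensional classes [7]. It can also be closed by augmenting the Lagrangian [8], although this does not improve the best feasible network. Shapley–Folkman arguments give gaps of order $m/k$ for separable problems [9, 10] and have been applied to wide networks [11], but separability over neurons requires linear losses. Likewise, the discrepancy bounds of Reis and Rothvoss [12] control $m$ linear functionals of a sparse convex combination. None of these results determines the gap of a finite network with curved losses.

In this work, we determine that gap in terms of the width, the number of constraints, and their feasibility margin. We proceed in three steps. We first show that ReLU networks can simulate any finite dictionary without using additional neurons, and use this to find the *parameterization gap* (Section 3). Next, we find the *duality gap* up to absolute constants when all risks share one distribution, as in [1] (Section 4). We then allow different distributions and find a transition at $m=k$, with critical exponent $2/3$ (Section 5). Section 6 carries these results over to finite samples.

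## 2. Constrained learning with shallow networks

Inputs lie in $[-1,1]^d$. Let $\sigma(u)=\max\{u,0\}$ and
$$
\mathcal G=\{x\mapsto\pm\sigma(w^\top x+b):\ \|w\|_1+|b|\le1\}.
$$
Let $\mathcal P_k$ be the set of convex combinations of $k$ elements of $\mathcal G$. These are the two-layer ReLU networks of width $k$ and path norm at most one. Let $\mathcal F$ be the closed convex hull of $\mathcal G$ in the uniform norm. Both sets are compact.

Given distributions $\mathcal D_i$ and losses $\ell_i$, put $R_i(\phi)=\mathbb E_{\mathcal D_i}[\ell_i(\phi(x),y)]$ for $i=0,\dots,m$. The constrained learning problem is
$$
P^\star=\min_{\phi\in\mathcal F}R_0(\phi)\quad\text{subject to}\quad R_i(\phi)\le c_i,\quad i=1,\dots,m. \tag{P}
$$
We call it *shared* if all the $\mathcal D_i$ coincide, and a *group* problem if they are arbitrary. Let $P_k^\star$ be the value of (P) with $\mathcal P_k$ in place of $\mathcal F$. The dual of that problem is
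$$
D_k^\star=\max_{\lambda\in\mathbb R^m_+}\ \min_{f\in\mathcal P_k}\mathcal L(f,\lambda),\qquad
\mathcal L(f,\lambda)=R_0(f)+\sum_{i=1}^m\lambda_i\,(R_i(f)-c_i). \tag{D}
$$
We make two assumptions, with parameters $\alpha\in[0,1]$ and $s\in(0,1]$.

**A.1** Each $\ell_i(\cdot,y):[-1,1]\to[0,2]$ is convex and has subgradients $|\ell_i'|\le1$ such that
$$
\ell_i(v,y)\le\ell_i(u,y)+\ell_i'(u,y)(v-u)+2|v-u|^{1+\alpha}.
$$

**A.2** Some $f^\dagger\in\mathcal P_k$ satisfies $R_i(f^\dagger)\le c_i-s$ for $i=1,\dots,m$.

Up to normalization, $\alpha=0$ covers all convex Lipschitz losses, and $\alpha=1$ covers smooth ones such as the square and logistic losses. The dual function in (D) is nonnegative at zero and at most $2-s\|\lambda\|_1$. Optimal multipliers therefore satisfy $\|\lambda\|_1\le2/s$, so $1/s$ plays the role of the factor $1+\|\lambda\|_1$ in [1]. Strong duality for the convex problem (P) and weak duality for (D) give
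$$
0\le P^\star\le D_k^\star\le P_k^\star\le2.
$$
For shared problems, the bounds of [1, 3] on the two middle differences have order $k^{-1/2}/s$.

Throughout, $\lesssim$ and $\asymp$ hide absolute constants. Worst cases are taken over the dimension, distributions, losses, and thresholds. Lower bounds assume $s\le s_0$ for an absolute constant $s_0>0$. We abbreviate
$$
\kappa=k^{-(1+\alpha)/2}.
$$

## 3. The parameterization gap

A lower bound for networks must account for all possible inner weights. We remove this difficulty by reducing to problems with finitely many neurons.

**Definition 1.** A *finite problem* consists of a finite set $Z$ with a marked point $*$, atoms $g_1,\dots,g_n:Z\to[-1,1]$, thresholds $c_i$, and risks
$$
r_i(g)=\beta_i\,g(*)+\mathbb E_{z\sim\nu_i}\big[y_i(z)g(z)+\chi_i|g(z)|^{1+\alpha}\big],
$$
where $|\beta_i|\le1$, $|y_i|\le1$, and $\chi_i\in\{0,1\}$. It is shared if the $\nu_i$ coincide. Its values $P^\star,D_k^\star,P_k^\star$ and its margin are defined as above, with $\mathcal F$ replaced by the functions $g_p=\sum_lp_lg_l$ for probability vectors $p$, and $\mathcal P_k$ by those with $k$-sparse $p$.

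**Proposition 1.** *There is an absolute constant $K$ with the following property. Every finite problem with $n$ atoms and margin $s$ yields a ReLU problem in dimension $n$ that satisfies A.1, has margin $s/K$, and has the same number of constraints. For every $k$, the differences among $P^\star,D_k^\star,P_k^\star$ are those of the finite problem divided by $K$. Shared problems remain shared.*

*Proof.* Deferred to Appendix A. ∎

The construction adds to every risk a linear penalty that charges each neuron for its distance from the coordinate neurons $\sigma(x_l)$. Our first use of it concerns the quantity bounded in [1].

**Proposition 2.** *Under A.1 and A.2, for all $k,m\ge1$, the worst-case value of $D_k^\star-P^\star$ has order $\min\{1,\kappa/s\}$. This holds for both shared and group problems.*

*Proof.* Deferred to Appendix B. ∎

Thus the parameterization bound of [1] is attained by ReLU networks with Lipschitz losses, while smoothness improves it to $1/(ks)$. The number of constraints does not appear, because the dual only asks a network to do well on one weighted sum of risks at a time. A feasible network must do well on all of them at once.

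## 4. The duality gap

Let $\Gamma_\alpha(k,m,s)$ be the supremum of $P_k^\star-D_k^\star$ over shared problems satisfying A.1 and A.2.

**Theorem 1.** *For all $k,m\ge1$ and $\alpha\in[0,1]$,*
$$
\Gamma_\alpha(k,m,s)\asymp\min\Big\{1,\frac{\gamma_\alpha}{s}\Big\},\qquad
\gamma_\alpha=k^{-(1+\alpha)/2}+\min\Big\{\frac1{\sqrt k},\ \frac{\sqrt{\log(2+m/k)}}{k}\Big\}.
$$
*The same estimate holds for the worst case of $P_k^\star-P^\star$.*

*Proof.* Deferred to Appendix C. ∎

Without smoothness, one constraint already forces a gap of order $k^{-1/2}$. With smoothness, a network absorbs $O(k)$ constraints at the rate $1/k$, and it takes exponentially many to return to $k^{-1/2}$. The upper bound adapts the partial coloring approach of [12, 13], so as to control the first and second order terms of every risk together. It relies on all the gradients being unit vectors in the same space $L_2(\mathcal D)$, which fails for group problems.

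## 5. The group duality gap

Let $\Gamma_{\rm g}(k,m,s)$ be the supremum of $P_k^\star-D_k^\star$ over group problems satisfying A.2 and A.1 with $\alpha=1$. Define
$$
\gamma_{\rm g}=
\begin{cases}
\dfrac1{k-m}, & m\le k-k^{2/3},\\[2mm]
k^{-2/3}, & |m-k|\le k^{2/3},\\[1mm]
\dfrac{\sqrt{\min\{m-k,\,k\}}}{k}, & m\ge k+k^{2/3}.
\end{cases}
$$

**Theorem 2.** *For all $k,m\ge1$, with $\omega=\log(3km)$,*
$$
\min\Big\{1,\frac{\gamma_{\rm g}}{s\sqrt\omega}\Big\}\ \lesssim\ \Gamma_{\rm g}(k,m,s)\ \lesssim\ \min\Big\{1,\frac{\omega^2\gamma_{\rm g}}{s}\Big\}.
$$
*The same estimates hold for the worst case of $P_k^\star-P^\star$.*

*Proof.* Deferred to Appendix D. ∎

The formula arises because each group constraint can claim one neuron. If $j$ neurons remain for approximation, the curvature of the losses costs $1/j$. We can also take $q$ neurons back from the constraints, at a cost of $\sqrt q/k$. When $m=k$, every spare neuron must be obtained in this way, and the two costs balance at $j=q=k^{2/3}$. The lower bound combines both obstacles in one problem.

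In particular, widening a network from $m/2$ to $2m$ neurons changes its worst-case approximation error by only a constant factor. Yet it takes the worst-case duality gap from about $m^{-1/2}$ to about $m^{-1}$.

## 6. The empirical duality gap

Draw $N$ independent samples from each $\mathcal D_i$; a shared problem may use a single sample set. Let $\widehat R_i$ be the empirical risks and $D_{k,N}^\star$ the corresponding value of (D). Put $V_N=C\sqrt{\log(2dm/\delta)/N}$ for a sufficiently large absolute constant $C$. Let $(\underline\gamma,\overline\gamma)$ equal $(\gamma_\alpha,\gamma_\alpha)$ for shared problems and $(\gamma_{\rm g}/\sqrt\omega,\ \omega^2\gamma_{\rm g})$ for smooth group problems.

**Corollary 1.** *Assume A.1, A.2, and $V_N\le s/4$. With probability at least $1-\delta$,*
$$
|D_{k,N}^\star-P^\star|\lesssim\frac{\kappa+V_N}{s},
$$
*and any minimizer $\hat f$ of $\widehat R_0$ over $\mathcal P_k$ subject to $\widehat R_i\le c_i-V_N$ is feasible for (P) and satisfies*
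$$
R_0(\hat f)-P^\star\lesssim\frac{\overline\gamma+V_N}{s}.
$$
*Conversely, there are an absolute constant $c>0$ and problems with $d\le5k$ in which, with probability at least $1-\delta$, every feasible $f\in\mathcal P_k$ satisfies*
$$
R_0(f)\ge D_{k,N}^\star+c\min\{1,\underline\gamma/s\}-4V_N/s.
$$

*Proof.* Deferred to Appendix E. ∎

The empirical dual can therefore report a value that no feasible network approaches at the same rate. Take smooth group constraints, $m=2k$, fixed $s$, and large $N$. The dual value is then within $O(1/k)$ of $P^\star$, while every feasible network can be $\Omega(1/\sqrt{k\log k})$ away.

## 7. Conclusion

We have found how far the parameterization bounds of constrained learning can be improved for two-layer ReLU networks. They are optimal for Lipschitz losses. Smoothness improves them quadratically, and this gain is lost only after exponentially many shared constraints, but after about one group constraint per neuron. The upper bounds in Theorems 1 and 2 use only the boundedness of the neurons, so they extend to other activations. They show that good networks exist and do not provide an efficient training method. The lower bounds use the bound on the path norm and a dimension proportional to the width. The exact logarithms in Theorem 2 and the rates in fixed dimension remain open.

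## Appendix A. Proof of Proposition 1

Let $\xi$ be uniform on $\{\pm1\}^n$ and define the affine functional
$$
\Delta(f)=2-2\,\mathbb Ef(\xi)+2f(0)-f(\mathbf 1).
$$
It vanishes on each $\sigma(x_l)$. We claim that every $g\in\mathcal G$ satisfies
$$
\min_l\|g-\sigma(x_l)\|_\infty\le4\Delta(g). \tag{1}
$$
Let $h=\sigma(w^\top x+b)$ and $\mu=\|w\|_\infty=|w_l|$. Since $2\sigma(u)=u+|u|$,
$$
0\le2\,\mathbb Eh(\xi)-2h(0)=\mathbb E|w^\top\xi+b|-|b|\le\|w\|_2\le\sqrt\mu\le\frac{1+\mu}2.
$$
Hence $\Delta(-h)\ge2$, which proves (1) for $g=-h$. For $g=h$ we have $\Delta(h)\ge(1-\mu)/2+1-h(\mathbf 1)$, and there are two cases.

- If $w_l\ge0$, then $\|h-\sigma(x_l)\|_\infty\le2(1-\mu)\le4\Delta(h)$.
- If $w_l<0$, then $h(\mathbf 1)\le1-\mu$. Thus $\Delta(h)\ge1/2$, while $\|h-\sigma(x_l)\|_\infty\le1$.

This proves (1). Write $f_p=\sum_lp_l\sigma(x_l)$. Applying (1) to each neuron shows that every $f\in\mathcal P_k$ has a $k$-sparse $p$ with $\|f-f_p\|_\infty\le4\Delta(f)$.

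Map $z\in Z$ to the input $x(z)$ with coordinates $(1+g_l(z))/2$, so that $2f_p(x(z))-1=g_p(z)$. Define
$$
\widetilde R_i(f)=r_i\big(2f(x(\cdot))-1\big)+64\,\Delta(f).
$$
On functions with values in $[-3,3]$, each $r_i$ is $8$-Lipschitz in the uniform norm. The vector $p$ associated with $f$ therefore satisfies
$$
\widetilde R_i(f)\ge r_i(g_p)=\widetilde R_i(f_p)\qquad\text{for all }i.
$$
The equality holds for every $p$. By compactness, the inequality extends to $f\in\mathcal F$ with $p$ unrestricted. Hence the risks $\widetilde R_i$ give the same three values and the same margin as the finite problem.

Finally, $\widetilde R_i$ is a constant plus five expectations, taken at the inputs $x(*)$, $x(z)$ with $z\sim\nu_i$, $\xi$, $0$, and $\mathbf 1$. Let $\mathcal D_i$ choose one of these components uniformly, and let the label record the component and $z$. Take as the loss five times the corresponding term. It is convex in the prediction, and its subgradients and its remainder in A.1 obey bounds with absolute constants. Divide by an absolute constant $K$ and subtract the minimum of the loss for each label. This gives A.1, and the thresholds are transformed accordingly. If the $\nu_i$ coincide, so do the $\mathcal D_i$. ∎

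We set $s_0=1/(2K)$. It now suffices to prove the lower bounds for finite problems with margin $s\le1/2$. We may also use fewer than $m$ constraints, by padding with the constraint $0\le1$.

## Appendix B. Proof of Proposition 2

**Upper bound.** Write $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_{(i)}$ for the inner product and norm of $L_2(\mathcal D_i)$. Given $\phi$, let $a_i(x,y)=\ell_i'(\phi(x),y)$. Then $\|a_i\|_{(i)}\le1$, and A.1 implies
$$
R_i(f)\le R_i(\phi)+\langle a_i,f-\phi\rangle_i+2\|f-\phi\|_{(i)}^{1+\alpha}. \tag{2}
$$
Let $\phi$ be a finite convex combination of neurons. Following Maurey [5], let $f$ be the average of $k$ independent draws from this combination. Then $\mathbb Ef=\phi$ and $\mathbb E\|f-\phi\|_{(i)}^2\le1/k$, so $\mathbb ER_i(f)\le R_i(\phi)+2\kappa$. At an optimal multiplier of (D),
$$
D_k^\star\le\mathbb E\mathcal L(f,\lambda)\le\mathcal L(\phi,\lambda)+2(1+2/s)\kappa.
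$$
Letting $\phi$ tend to a solution of (P) gives $D_k^\star-P^\star\le6\kappa/s$.

**A construction used repeatedly.** Suppose that atoms $g_1,\dots,g_n$ satisfy $g_u=0$ for some probability vector $u$. Let each of the functionals $G_1,\dots,G_m$ have the form $\mathbb E[yg]$ with $|y|\le1$, or the form $\mathbb E|g|^{1+\alpha}$. Suppose that
$$
\max_iG_i(g_p)\ge\zeta>0\qquad\text{for every $k$-sparse }p. \tag{3}
$$
Add a new point $*$ at which all these atoms vanish, and a new atom $g_0$ equal to the indicator of $*$. Consider the finite problem
$$
\text{minimize }\tau=g(*)\quad\text{subject to}\quad G_i(g)-s\tau\le0,\quad i=1,\dots,m. \tag{4}
$$
The atom $g_0$ has margin $s$, and $g_u$ shows that $P^\star=0$. Every combination of $k$ atoms has the form $\tau g_0+(1-\tau)g_p$ with $p$ $k$-sparse. If $\tau\le1/2$, then (3) and homogeneity give $\max_iG_i\ge\zeta/4$. Therefore
$$
P_k^\star-P^\star\ge\min\{1/2,\ \zeta/(4s)\}. \tag{5}
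$$

**Lower bound.** We use Khintchine's inequality $\mathbb E|v^\top\xi|\ge\|v\|_2/\sqrt2$ for uniform signs $\xi$ [15]. On $\{\pm1\}^n$, define
$$
g_l(\xi)=\tfrac12\Big(\xi_l-\frac1n\sum_{l'}\xi_{l'}\Big),\qquad\text{so that}\quad g_p(\xi)=\tfrac12(p-u)^\top\xi \tag{6}
$$
with $u$ uniform. Take $n=2k$ and the single functional $G_1(g)=\mathbb E|g(\xi)|^{1+\alpha}$. A $k$-sparse $p$ has $\|p-u\|_2\ge1/(2\sqrt k)$. By the inequalities of Khintchine and Jensen, (3) holds with $\zeta=\kappa/32$. At $\lambda=1/(2s)$, the Lagrangian of (4) is $\tau/2+G_1/(2s)$. On combinations of $k$ atoms this is at least $\min\{1/4,\zeta/(8s)\}$. Hence $D_k^\star-P^\star\gtrsim\min\{1,\kappa/s\}$. ∎

## Appendix C. Proof of Theorem 1

**Reduction of the upper bound.** Suppose that for every finite convex combination $\phi$ of neurons there is $f\in\mathcal P_k$ with
$$
R_i(f)\le R_i(\phi)+\gamma,\qquad i=0,\dots,m. \tag{7}
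$$
By compactness, the same holds for all $\phi\in\mathcal F$. If $\gamma\le s$, apply (7) to $(1-\gamma/s)\phi^\star+(\gamma/s)f^\dagger$, where $\phi^\star$ solves (P). The resulting network is feasible and has objective at most $P^\star+2\gamma/s+\gamma$. In all cases, therefore,
$$
P_k^\star-P^\star\le\min\{2,\ 3\gamma/s\}. \tag{8}
$$

**Upper bound.** We prove (7) with $\gamma\lesssim\gamma_\alpha$. We may assume $k\ge128$, since otherwise $\gamma=2$ suffices. We use the following theorem of Lovett and Meka [13], with their tolerance sent to zero by compactness.

> Let $b_j\in\mathbb R^h$ and $\theta_j\ge0$ satisfy $\sum_je^{-\theta_j^2/16}\le h/16$. Then some $v\in[-1,1]^h$ has at least $h/2$ coordinates equal to $\pm1$ and satisfies $|b_j^\top v|\le\theta_j\|b_j\|_2$ for all $j$.

Fix the gradients $a_i$ at $\phi$. Starting from $\phi$, we repeatedly reduce the support. Suppose that the current combination $\sum_lp_lg_l$ has $n>k$ neurons. Its $h=\lfloor n/2\rfloor$ lightest neurons each have weight at most $2/n$. On these, define $W:\mathbb R^h\to L_2(\mathcal D)$ by $Wv=\sum_lv_lp_lg_l$. Its squared Hilbert–Schmidt norm is at most $2/n$.

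Let $r=\lfloor h/64\rfloor$, and let $\Pi$ project onto the orthogonal complement of the top $r$ right singular vectors of $W$. Then
$$
\|W\Pi\|^2\le\frac{2}{n(r+1)}\lesssim\frac1{n^2}.
$$
Apply the theorem with threshold zero for these $r$ vectors and for the vector of the $h$ weights. For the $m+1$ vectors $\Pi W^*a_i$, use the threshold
$$
\theta=4\sqrt{\log\big(2+64(m+1)/h\big)}.
$$
The hypothesis holds because $r+1+h/64\le h/16$. Replacing $v$ by $-v$ if necessary, at least $h/4\ge n/12$ coordinates of $v$ equal $-1$.

Replace the light weights by $p_l(1+v_l)$. The result is a convex combination of at most $11n/12$ neurons. It differs from the previous one by $Wv=W\Pi v$, and
$$
\|Wv\|\lesssim\frac1{\sqrt n},\qquad|\langle a_i,Wv\rangle|\lesssim\frac{\sqrt{\log(2+m/k)}}{n}.
$$
Repeat until at most $k$ neurons remain. The errors form geometric series, so the final network $f$ satisfies the same two bounds with $f-\phi$ in place of $Wv$ and $k$ in place of $n$. Also $|\langle a_i,f-\phi\rangle|\le\|f-\phi\|\lesssim k^{-1/2}$. Now (2) gives (7).

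**Lower bound with one constraint.** Split $\{1,\dots,2k\}$ into halves $A$ and $B$, and let $Z=\{\pm1\}^{2k}\cup\{*\}$. Let $g_l(\xi)$ be half the difference between $\xi_l$ and the mean of $\xi$ over the half containing $l$. Set $g_l(*)=0$ for $l\in A$ and $g_l(*)=1$ for $l\in B$. With $Q(g)=\mathbb E|g(\xi)|^{1+\alpha}$, consider
$$
\text{minimize }\tau=g(*)\quad\text{subject to}\quad Q(g)-2s\tau\le-s.
$$
The uniform combinations over $A$ and over $B$ use $k$ atoms each. They have $Q=0$, with $\tau=0$ and $\tau=1$ respectively. The second has margin $s$. Their Lagrangians average to $1/2$ for every $\lambda$, so $D_k^\star\le1/2$.

A feasible $k$-sparse $p$ has $\tau\ge1/2+Q/(2s)$. On the cube, $g_p=\frac12e^\top\xi$, where $e_l=p_l-(1-\tau)/k$ on $A$ and $e_l=p_l-\tau/k$ on $B$. If $\tau\le3/4$, then $|e_l|\ge1/(4k)$ at each of the at least $k$ zeros of $p$. The inequalities of Khintchine and Jensen then give $Q\ge\kappa/128$. Thus
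$$
P_k^\star-D_k^\star\ge\min\{1/4,\ \kappa/(256s)\}. \tag{9}
$$

By (9) and Proposition 2, $D_k^\star-P^\star$ is always at most a constant times the worst-case duality gap. Hence, both for shared problems and for group problems,
$$
\sup\,(P_k^\star-P^\star)\asymp\sup\,(P_k^\star-D_k^\star). \tag{10}
$$
In view of (5), the remaining lower bounds only require us to establish (3).

**Lower bound with many constraints.** If $m<6k$, then $\gamma_\alpha\lesssim\kappa$ and (9) suffices. Otherwise let
$$
b=\min\{k,\lfloor\log_2(m/(3k))\rfloor\},\qquad n=b\lceil2k/b\rceil\in[2k,3k].
$$
Use the atoms (6), and divide their indices into blocks of size $b$. For each nonempty subset $T$ of a block, define
$$
G_T(g)=-\mathbb E\Big[\operatorname{sign}\Big(\sum_{l\in T}\xi_l\Big)g(\xi)\Big].
$$
These functionals share one distribution, and there are at most $3k2^b\le m$ of them. A $k$-sparse $p$ vanishes on a set $T$ comprising at least half of some block. Coordinates outside $T$ are independent of the sign, so
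$$
G_T(g_p)=\frac1{2n}\,\mathbb E\Big|\sum_{l\in T}\xi_l\Big|\ge\frac{\sqrt b}{12k}.
$$
Since $b\asymp\min\{k,\log(2+m/k)\}$, this gives the second term of $\gamma_\alpha$. Together with (9), it completes the proof. ∎

## Appendix D. Proof of Theorem 2

Write $\|f\|_{\max}=\max_{0\le i\le m}\|f\|_{(i)}$. Every risk is $1$-Lipschitz for this seminorm. We need two ways of reducing the support of a finite convex combination $\phi$.

**Sampling.** Let $f$ be the average of $j$ independent neurons drawn from $\phi$. By McDiarmid's inequality, $\Pr[\|f-\phi\|_{(i)}>j^{-1/2}+t]\le e^{-jt^2/2}$. A union bound gives a realization with
$$
\|f-\phi\|_{\max}\lesssim\sqrt{\omega/j}. \tag{11}
$$

**Preserving the gradients.** Let $\phi=g_{p^0}$ have $n\le k^2$ neurons, and let $a_i$ be the gradients at $\phi$. We claim that for each integer $j\ge1$ there is a probability vector $p$ with at most $m+2+j$ nonzero entries such that
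$$
\langle a_i,g_p-\phi\rangle_i=0\quad(0\le i\le m),\qquad\|g_p-\phi\|_{\max}\lesssim\omega/\sqrt j. \tag{12}
$$
We obtain sparsity from a second order optimality condition, a device also used for spectral sparsification in [14]. Put $\eta=\sqrt j$ and define, for $p\in\mathbb R^n$,
$$
\rho_i(p)=\sqrt{\|g_p-\phi\|_{(i)}^2+\eta^{-2}},\qquad\Phi(p)=\frac1\eta\log\sum_{i=0}^me^{\eta\rho_i(p)}.
$$
These functions are smooth and convex. Since $\|g_l\|_{(i)}\le1$, we have $|\partial_l\rho_i|\le1$ and $\partial_l^2\rho_i\le1/\rho_i\le\eta$. With probabilities $\pi_i\propto e^{\eta\rho_i}$, it follows that
$$
\partial_l^2\Phi\le\sum_i\pi_i\big(\partial_l^2\rho_i+\eta(\partial_l\rho_i)^2\big)\le2\eta.
$$
Let $H(p)=-\sum_lp_l\log p_l$. Choose $p$ to minimize $\Phi+(2\eta/j)H$ over the probability vectors that satisfy the equalities in (12). Comparison with $p^0$ gives
$$
\|g_p-\phi\|_{\max}\le\Phi(p)\le\frac{1+\log(m+1)+2\log n}{\sqrt j},
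$$
which is the required error bound.

Let $I$ be the support of $p$. The directions supported on $I$ that preserve the total mass and the $m+1$ equalities form a subspace of dimension $r\ge|I|-m-2$. For each such direction $v$, second order optimality gives
$$
v^\top\nabla^2\Phi(p)\,v\ge\frac{2\eta}{j}\sum_{l\in I}\frac{v_l^2}{p_l}.
$$
The positive semidefinite matrix $\operatorname{diag}(\sqrt p)\,\nabla^2\Phi(p)\operatorname{diag}(\sqrt p)$ thus has at least $r$ eigenvalues of size at least $2\eta/j$. Its trace is $\sum_lp_l\partial_l^2\Phi\le2\eta$. Hence $r\le j$, which proves the claim.

**Upper bound.** Note that $\gamma_{\rm g}\ge1/k$, so we may assume $k\ge8$. We establish (7) in three steps.

1. Use (11) to reduce to $k^2$ neurons. Each risk increases by $O(\sqrt\omega/k)$.
2. Use (12) to reduce to at most $m+2+j$ neurons. By (2), each risk increases by $O(\omega^2/j)$.
3. Suppose that $k+q$ neurons remain, with $q\ge1$. If $q\le k$, the $2q$ lightest have total weight at most $2q/k$. Replace them by $q$ neurons, applying (11) to their normalized combination. If $q>k$, apply (11) to the whole network with $k$ draws. In either case, each risk increases by $O(\sqrt{\omega\min\{q,k\}}/k)$.

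Therefore (7) holds with
$$
\gamma\lesssim\omega^2\left(\frac1k+\frac1j+\frac{\sqrt{\min\{(m+2+j-k)_+,\,k\}}}{k}\right).
$$
Choose $j=k-m-2$ if $k-m\ge k^{2/3}$, and $j=\lceil k^{2/3}\rceil$ otherwise. This gives $\gamma\lesssim\omega^2\gamma_{\rm g}$, and (8) applies.

**Lower bound.** If $k<100$ or $m<k/2$, then $\gamma_{\rm g}\lesssim1/k$ and (9) suffices. If $m>2k$, we use only $2k$ constraints. We may thus assume $k\ge100$ and $k/2\le m\le2k$. Set
$$
h=\max\{|k-m|,k^{2/3}\},\quad t=\lfloor h/5\rfloor,\quad n=m-2t-1,\quad J=\max\{1,\ k+2t-n\}.
$$
Then $t\ge2$, $t\asymp h$, $1\le n\le2k$, and $J\le2h$. Moreover, $J=1$ whenever $m-k\ge k^{2/3}$.

There is a matrix $S\in\{\pm1\}^{t\times n}$ such that
$$
|(S^\top S)_{ll'}|\le4\sqrt{t\log k}\quad(l\ne l'),\qquad
\|S\mathbf 1_T\|_1\le4t\sqrt{t\log k}\quad(|T|=t). \tag{13}
$$
Indeed, take independent uniform signs. By Hoeffding's inequality, the first condition fails with probability at most $2n^2k^{-8}$. For the second, $\varepsilon^\top S\mathbf 1_T$ is a sum of $t^2$ independent signs for each $\varepsilon\in\{\pm1\}^t$. A union bound over $\varepsilon$ and $T$ gives failure probability at most $(2nk^{-8})^t$. These two probabilities sum to less than one.

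Let $M$ be the $(n+2t)\times n$ matrix obtained by stacking
$$
S,\qquad-S,\qquad\frac{S^\top S-tI_n}{4\sqrt{t\log k}}.
$$
Its entries lie in $[-1,1]$. Let the domain be the disjoint union of the row indices of $M$ and the cube $\{\pm1\}^J$. We use two kinds of atoms $\hat g_l$.

- There are $n$ *light* atoms, with $u_l=1/(2n)$. Each equals its column of $M$ on the row indices and vanishes on the cube.
- There are $J$ *heavy* atoms, with $u_l=1/(2J)$. Each equals its own coordinate on the cube and vanishes on the row indices.

Center them by setting $g_l=(\hat g_l-\hat g_u)/2$. As functionals, take the $n+2t$ evaluations at the row indices and $Q(g)=\mathbb E[g(\xi)^2]$. There are exactly $m$ of these. Since $n+J\ge k+2t$, a $k$-sparse $p$ vanishes on $t$ heavy atoms or on $t$ light atoms.

*Suppose that $p$ vanishes on $t$ heavy atoms.* Then $J\ge2$, so $m-k<k^{2/3}$ and $\gamma_{\rm g}=1/h$. By orthogonality of the coordinates,
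$$
Q(g_p)\ge\frac{t}{16J^2}\gtrsim\frac1h=\gamma_{\rm g}.
$$

*Suppose that $p$ vanishes on a set $T$ of $t$ light atoms.* Let $e$ be the light part of $p-u$, and let $\zeta'$ be the largest entry of $Me$. One of the evaluations equals $\zeta'/2$. The first two blocks of $M$ give $\|Se\|_\infty\le\zeta'$. Summing the rows of the third block over $T$, where $e_l=-1/(2n)$, gives
$$
(S\mathbf 1_T)^\top Se+\frac{t^2}{2n}\le4t\sqrt{t\log k}\;\zeta'.
$$
By (13), the first term is at least $-4t\sqrt{t\log k}\,\zeta'$. Since $\sqrt h/k\ge\gamma_{\rm g}$ in all three regimes,
$$
\zeta'\ge\frac{\sqrt t}{16n\sqrt{\log k}}\gtrsim\frac{\gamma_{\rm g}}{\sqrt\omega}.
$$

In both cases, (3) holds with $\zeta\gtrsim\gamma_{\rm g}/\sqrt\omega$. The lower bound follows from (5), Proposition 1, and (10). ∎

## Appendix E. Proof of Corollary 1

We use the standard Rademacher estimates of [16, Chapter 26]. The affine functions with $\|w\|_1+|b|\le1$ have Rademacher complexity at most $\sqrt{2\log(2d+2)/N}$. Composing with $1$-Lipschitz maps and taking convex hulls do not increase it. Adjoining negatives at most doubles it, since the class contains zero. Symmetrization, McDiarmid's inequality, and a union bound therefore give, with probability at least $1-\delta$,
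$$
\max_i\ \sup_{\phi\in\mathcal F}|\widehat R_i(\phi)-R_i(\phi)|\le V_N.
$$
On this event the empirical problem has margin $3s/4$. Both duals then attain their maxima in $\{\|\lambda\|_1\le3/s\}$, so $|D_{k,N}^\star-D_k^\star|\le4V_N/s$. Proposition 2 gives the first claim. The lower bounds of Theorems 1 and 2 give the last one, since their constructions use at most $5k$ atoms.

For the middle claim, tighten every threshold by $2V_N$. The new problem has margin $s/2$. Mixing $\phi^\star$ with $f^\dagger$ shows that its value over $\mathcal F$ is at most $P^\star+4V_N/s$. By Theorem 1 or 2, it has a feasible network with objective at most $P^\star+O((\overline\gamma+V_N)/s)$. This network satisfies the empirical constraints defining $\hat f$, so $R_0(\hat f)$ exceeds its objective by at most $2V_N$. Finally, $R_i(\hat f)\le\widehat R_i(\hat f)+V_N\le c_i$. ∎
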